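# Nearly exponential lower bounds for local surrogates of data re-uploading models

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical surrogate replaces a trained quantum model during inference, and restricting it to a patch of radius $r$ in $N$ dimensions is meant to make it affordable. We study how much locality can save in the worst case over models with unrestricted ancillas and gates. Inputs are uniform on the patch, $r\le\pi$, and any fixed root-mean-square error below the trivial value $1$ is allowed. Put $s=Nr^2$. For data re-uploading models with a sufficiently large constant number $L$ of Pauli layers, every surrogate format needs $\exp(s^{1-O(1/\sqrt L)})$ bits as $s\to\infty$. For arbitrarily many layers of bounded total strength, and $r=N^{-\gamma}$ with $0\le\gamma<1/2$, the optimal size is $\exp(N^{1-2\gamma+o(1)})$. The uncompressed Taylor polynomial already attains this exponent.

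The proof rests on a new result in quantum sensing. With a shared random seed, $k$ continuous parameters can be estimated to constant accuracy so that two runs return *exactly the same vector* with probability $0.99$, using sensing time $k^{o(1)}$ per parameter. With $R$ rounds, time $k^{1/(2R)+o(1)}$ suffices. When the parameters have range at least $k$, one round requires time $\Omega(\sqrt k)$, and every fixed number of rounds requires polynomial time.

## 1 Introduction

Schreiber, Eisert and Meyer [2] showed that data re-uploading models [3] have exact Fourier surrogates, whose size is exponential in the number $N$ of features. Nair and Ferrie [1] proposed local tensor-train (TT) surrogates, which compress a Taylor polynomial on a patch and are judged by mean-square risk. Their parameter count is polynomial in $N$ and the bond dimension $\chi$, but the required $\chi$ is left as a property of the problem. The underlying question is whether quantum models can always be compressed on a patch, in any format.

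There are reasons to expect so. Huang, Chen and Preskill [8] and Chen et al. [9] showed that, for product-state encodings with sufficiently spread independent inputs, every model has a polynomial-size surrogate at fixed mean-square error. This holds however complicated the rest of the circuit is. Lerch et al. [4] obtained polynomial surrogates for general circuits at fixed error when $r=O(N^{-1/2})$. Tensor-network surrogates are developed in [6, 7].

The known obstructions do not settle the question. They concern discrete inputs under computational assumptions [10], uniform error for general smooth functions [11], or a particular format such as Taylor polynomials [5] or matrix product states [6].

We show that re-uploading defeats essentially all compression. The difficulty is that a circuit sees each continuous feature only through a few bounded gates. To evaluate an arbitrary function of $k$ digits of its input, it must get all $k$ digits right at once, although many coordinates lie close to a rounding boundary.

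This is a problem of *replicable* estimation [12]. Rounding each coordinate against a randomly shifted grid, as in Ta-Shma's consistent phase estimation [13], takes sensing time $\tilde O(k)$ per parameter. Joint rounding by spherical cubes [14] or correlated sampling [15] lowers this to $\tilde O(\sqrt k)$. With independent classical samples, a polynomial overhead in $k$ is unavoidable [16]. We show that adaptive entangled measurements reduce the time to $k^{o(1)}$.

The construction borrows three tools: Poisson–Dirichlet weights and cascades [17, 18], entangled estimation of linear forms [19], and quantum signal processing [21]. The new step is a hierarchy of roundings in which only a few linear forms ever need to be measured precisely.

## Framework overview

**Replicable estimation** (Theorem 4.1). A polynomial-size protocol with $R$ rounds estimates $k$ parameters replicably, with failure probability $\rho\ge 1/k$. Its sensing time is
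$$T\le k^{1/(2R)+o(1)}/\rho$$
per parameter and round.

**Rounds are necessary** (Theorem 5.1). For range at least $k$ and $\rho\le 1/100$, one round needs $T=\Omega(\sqrt k)$. Any fixed number $R$ of rounds needs $T=k^{\Omega_R(1)}$, even with quantum memory between rounds.

**Dependence on the patch radius** (Theorem 6.1). A model can run this protocol on block sums of its input and then apply an arbitrary Boolean function. With $10R^2$ Pauli layers, $R\ge3$ and $Nr^2$ large, this forces surrogates of $\Omega(\exp((Nr^2)^{1-2/R}))$ bits.

> **Workflow: replicable rounding of $z\in\mathbb R^k$**
>
> 1. Place the coordinates at the leaves of a tree, each with a distribution over nearby integers.
> 2. At each node, multiply the children's distributions and sharpen the product using the shared seed.
> 3. Keep a short list of likely integer vectors at each node.
> 4. At selected levels, measure one linear form of $z$ for each listed vector.
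> 5. Output the most likely vector at the root.

## 2 Models and Surrogate Size

Logarithms are natural unless a base is shown.

**Definition 2.1 (Models).** A quantum model is a function $g(x)=\langle\psi(x)|O|\psi(x)\rangle$ on $\mathbb R^N$, where
$$|\psi(x)\rangle=W_LS_L(x)\cdots W_1S_1(x)W_0|0\rangle .$$
The number of qubits and the unitaries $W_t$ are arbitrary, and $O$ is Hermitian with $\|O\|\le1$.

- The class $\mathcal P_L$ has $L$ Pauli layers, $S_t(x)=\bigotimes_{j=1}^Ne^{-ix_jZ/2}\otimes I$.
- The class $\mathcal Q_R$ has $R$ layers $S_t(x)=\exp(i\sum_jx_jG_{t,j})$. The Hermitian generators commute within each layer, and $\sum_t\|G_{t,j}\|\le\frac12$ for every $j$. Put $\mathcal Q=\bigcup_R\mathcal Q_R$.

The Leibniz rule gives $|\partial^\alpha g|\le L^{|\alpha|}$ on $\mathcal P_L$ and $|\partial^\alpha g|\le1$ on $\mathcal Q$.

**Definition 2.2 (Surrogate size).** Let $\mathcal B(x_0,r)=\{x:\|x-x_0\|_\infty\le r\}$ with $0<r\le\pi$, and put $s=Nr^2$. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on this patch. For a class $\mathcal G$, let $\mathrm{size}_\varepsilon(\mathcal G)$ be the least $B$ such that some set of $2^B$ functions approximates every $g\in\mathcal G$ within $\varepsilon$.

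No restriction is placed on the format or on evaluation time. We take $x_0=0$, since a shift can be absorbed into the $W_t$. The following baseline is a variant of the Taylor bound in [4].

**Lemma 2.1 (Taylor baseline).** For $s\ge1$, $N\ge2$ and fixed $\varepsilon$,
$$\log\mathrm{size}_\varepsilon(\mathcal P_L)=O(L^2s\log N),\qquad \log\mathrm{size}_\varepsilon(\mathcal Q)=O(s\log N).$$

*Proof.* Put $u=Lr$, with $L=1$ for $\mathcal Q$. Write each multi-index as $\beta+1_S$, where $\beta$ has no entry equal to $1$ and $S$ avoids the support of $\beta$. For fixed $\beta$, the monomials $x^{\beta+1_S}$ are orthogonal. The Taylor tail beyond degree $p$ therefore has norm at most
$$\sum_\beta\frac{u^{|\beta|}}{\beta!}\Big(\sum_Su^{2|S|}4^{|S|+|\beta|-p}\Big)^{1/2}\le2^{-p}(e^{2u}-2u)^N(1+4u^2)^{N/2}\le2^{-p}e^{6Nu^2}.$$
Thus $p=O(L^2s)$ suffices. There are at most $(N+1)^p$ coefficients. In the coordinates $x/r$, each needs $O(p\log(NL))$ bits. ∎

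## 3 Sharpening Scheme

**Definition 3.1 (Sharpening).** Let $\pi$ be a positive probability vector on a finite set, and let $q\ge3$ be an integer. For each $a$, take an independent unit-rate Poisson process $\Gamma_{a,1}<\Gamma_{a,2}<\cdots$. Define
$$S_a=\sum_i\Gamma_{a,i}^{-q},\qquad \pi^\#(a)=\frac{S_a\pi(a)^q}{\sum_{a'}S_{a'}\pi(a')^q}.$$

The variables $S_a$ do not depend on $\pi$, so they can be part of a shared seed.

**Lemma 3.1 (Properties of sharpening).**

1. $\mathbb E\,\pi^\#=\pi$.
2. The expected mass of $\pi^\#$ outside its $M$ heaviest atoms is at most $2(q/M)^{q-1}$. For $M=1$ it is at most $1/(q-1)$.
3. $\mathbb E\sum_a\pi^\#(a)^{3/4}\le2$.

*Proof.* Together, the points $\Gamma_{a,i}/\pi(a)$ form a unit-rate Poisson process $\tau_1<\tau_2<\cdots$. Their labels $a_1,a_2,\dots$ are i.i.d. with law $\pi$, independently of the times. Hence
$$\pi^\#=\sum_i\omega_i\delta_{a_i},\qquad \omega_i=\frac{\tau_i^{-q}}{\sum_j\tau_j^{-q}}\le(\tau_1/\tau_i)^q .$$
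This proves the first claim.

For $i\ge2$ the ratio $\tau_1/\tau_i$ has law $\mathrm{Beta}(1,i-1)$, so $\mathbb E(\tau_1/\tau_i)^q=\binom{q+i-1}{q}^{-1}$. The sum over $i>M$ telescopes to $\frac q{q-1}\binom{q+M-1}{q-1}^{-1}$, which proves the second claim.

Finally, $\sum_a\pi^\#(a)^{3/4}\le\sum_i(\tau_1/\tau_i)^2$, whose mean is $\sum_i\frac2{i(i+1)}=2$. ∎

Let $k$ be large and $1/k\le\rho<1$. Set
$$b=\lceil\log k\rceil,\quad q=\lceil\log\log k\rceil,\quad D=\lceil\log_bk\rceil,\quad M=\lceil q(2k^8)^{1/(q-1)}\rceil,\quad w=\lceil\sqrt{8\log k}\rceil .$$
Each of $b$, $q^D$, $M$ and $w$ is $k^{o(1)}$.

Group $k$ leaves into consecutive sets of at most $b$, and repeat. This gives a tree with leaves at level $0$, root at level $D$, and at most $3k$ nodes. For a vector $a$, write $a_v$ for its restriction to the leaves below $v$.

**Definition 3.2 (Cascade).** Let $H'$ be a positive integer and $z\in[-H',H']^k$. At leaf $j$, put
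$$\mu_j(a)\propto e^{-(a-z_j)^2/2},\qquad a\in\mathbb Z\cap[-H',H'].$$
At an internal node $v$, let $\pi_v=\bigotimes_c\mu_c$ over its children, and put $\mu_v=\pi_v^\#$. Each node uses fresh variables $S_{v,a}$. The exponent is $q_v=q$, except that $q_{\rm root}=\lceil50/\rho\rceil$.

By induction,
$$\mu_v(a)\propto\kappa_v(a)\exp\big(\beta_v\langle a,z_v\rangle\big).\tag{1}$$
At the leaves, $\kappa_j(a)=e^{-a^2/2}$ and $\beta_j=1$. At internal nodes, $\kappa_v(a)=S_{v,a}\prod_c\kappa_c(a_c)^{q_v}$ and $\beta_v=q_v\beta_c$. Thus $\kappa_v$ is independent of $z$, and $\beta_v\le\beta:=\beta_{\rm root}=k^{o(1)}/\rho$.

**Lemma 3.2 (The target has large weight at every node).** Fix $z$ and draw $a^\star$ from $\mu_{\rm root}$. For an internal node $v$, let $\mathcal T_v$ contain the $M$ heaviest atoms of $\mu_v$. At the root, let it contain only the heaviest atom.

1. $\mathbb E\,\mu_v(\mathcal T_v^c)$ is at most $k^{-8}$ below the root and at most $\rho/49$ at the root.
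2. Except with probability $3\rho/49+O(k^{-2})$, the following hold for all internal $v$:
$$\|a^\star-z\|_\infty\le w,\qquad \mu_{\rm root}(a^\star)\ge\tfrac12,\qquad \mu_v(a^\star_v)\ge k^{-4},\qquad\pi_v(a^\star_v)\ge k^{-20}.\tag{2}$$

*Proof.* The first part is Lemma 3.1(2).

Conditional on the variables $S_{v,a}$ at levels at most $l$, the law of $a^\star$ is $\bigotimes_v\mu_v$, taken over the nodes of level $l$. This holds at the root. It passes from level $l$ to level $l-1$ by Lemma 3.1(1) and the independence of different nodes. We apply it to the four inequalities in turn.

At level $0$ we have $\mu_j(a)\le e^{1/8}e^{-(a-z_j)^2/2}$. Hence $|a_j^\star-z_j|>w$ has probability $O(k^{-4})$.

If $\mu_{\rm root}(a^\star)<\frac12$, then either $a^\star\notin\mathcal T_{\rm root}$ or $\mu_{\rm root}(\mathcal T_{\rm root}^c)>\frac12$. These events have total probability at most $3\rho/49$.

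Below the root, $\Pr[\mu_v(a_v^\star)<k^{-4}]\le Mk^{-4}+k^{-8}$.

Every leaf satisfies $\sum_a\mu_j(a)^{3/4}\le e^{3/32}(1+\sqrt{8\pi/3})\le5$. By Lemma 3.1(3) and the independence of subtrees,
$$\mathbb E\,\pi_v(a_v^\star)^{-1/4}=\prod_c\mathbb E\sum_a\mu_c(a)^{3/4}\le5^b\le5k^2 .$$
Markov's inequality gives $\Pr[\pi_v(a_v^\star)<k^{-20}]\le5k^{-3}$. A union bound over the nodes finishes the proof. ∎

## 4 Replicable Estimation

**Definition 4.1 (Sensing protocol).** An $R$-round protocol of strength $T$ alternates arbitrary unitaries with $R$ gates
$$\exp\Big(i\sum_{j=1}^kz_jK_{t,j}\Big),\qquad t=1,\dots,R,$$
where the $K_{t,j}$ are real diagonal matrices of norm at most $T$. A final measurement produces a vector in $\mathbb R^k$. The whole circuit may depend on a random seed, but it depends on $z$ only through these gates.

The protocol is a *$\rho$-replicable estimator on $[-H,H]^k$* if the following holds for every $z$ in that box. With probability at least $1-\rho$, two independent runs with the same seed output the same vector $a$, and $\|a-z\|_\infty\le1$.

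The strength is the sensing time per parameter and round. Any other accuracy follows by rescaling. We use phase estimation in the following form, proved in the appendix.

**Lemma 4.1 (Symmetric phase estimation).** Let $Y,\sigma>0$, and let $\eta>0$ be sufficiently small. There is a real diagonal $P$ with $\|P\|=O(\log(1/\eta)/\sigma)$ such that one use of $e^{iyP}$ gives an estimate $\hat y$ of any $y\in[-Y,Y]$ with the following property. Under a suitable coupling,
$$|\hat y-y-e|\le\eta\sigma$$
except with probability $\eta$. Here $e$ is symmetric, $|e|\le\sigma$, and the law of $e$ does not depend on $y$. The circuit size is polynomial in $\log((1+Y/\sigma)/\eta)$.

**Theorem 4.1 (Replicable estimation).** For all $R\ge1$, $H\ge1$ and $1/k\le\rho<1$, with $k$ sufficiently large, there is a $\rho$-replicable estimator on $[-H,H]^k$ with at most $R$ rounds and strength
$$T\le k^{1/(2R)+o(1)}/\rho .$$
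The $o(1)$ term depends only on $k$. The circuit size and seed length are polynomial in $k$ and $\log H$. In particular, $R=\lceil\log k\rceil$ gives total sensing time $k^{o(1)}/\rho$ per parameter.

*Proof.* Replacing $z$ by $wz$ costs a factor $w$ in strength. It is therefore enough to achieve accuracy $w$ on $[-H',H']^k$, where $H'=\lceil wH\rceil$.

For now, let the seed consist of all the variables $S_{v,a}$. Draw $a^\star$ as in Lemma 3.2, independently of the measurements given the seed. We show that, with probability at least $1-\rho/2$, a run outputs $a^\star$ and (2) holds. Applying this to two runs with the same $a^\star$ proves replicability.

Put
$$\Delta=\lceil D/R\rceil,\qquad \sigma^{-1}=\beta(w+2)\,b^{\Delta/2}\log k .$$
All measurements use Lemma 4.1 with this $\sigma$ and with $\eta=k^{-4}$.

**The protocol.** In the first round, estimate every $z_j$ by $\hat z_j$, and let $a_j^0$ be an integer nearest to $\hat z_j$. The list $\mathcal L_j$ consists of the integers in $[-H',H']$ within $w+1$ of $a^0_j$. Give $a\in\mathcal L_j$ the score $(a-a_j^0)\hat z_j$.

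Now move up the tree, level by level. To estimate a log-weight in (1), replace $\langle a,z_v\rangle$ by the sum of the scores of the $a_u$, where $u$ runs over the nodes below or equal to $v$ at the most recently measured level. Additive constants independent of $a$ play no role. At an internal node $v$, do the following.

1. Find the $k^{24}$ elements of $\prod_c\mathcal L_c$ with the largest estimated $\log\pi_v$.
2. Among these, let $\mathcal L_v$ contain the $M$ with the largest estimated $\log\mu_v$. At the root, output the best one.

Step 1 takes polynomial time: add one child at a time and retain the best $k^{24}$ partial sums.

After completing each of the levels $\Delta,2\Delta,\dots$ below $D$, perform another round. For every node $u$ at that level and every $a\in\mathcal L_u$, estimate $\langle a-a_u^0,z_u\rangle$ and use the result as the score of $a$. These measurements run in parallel on separate registers.

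**Strength.** There are at most $R$ rounds. In each round, $z_j$ occurs in at most $M$ measured forms, with coefficients of modulus at most $w+1$. Thus $K_{t,j}$ is a sum of at most $M$ terms $c\,P$. After deferring measurements, $c$ is a diagonal operator that reads a stored coefficient. Since $b^\Delta\le b^2k^{1/R}$, the strength after rescaling is
$$O(Mw^2\sigma^{-1}\log k)\le k^{1/(2R)+o(1)}/\rho .$$

**Measurement errors.** There are at most $3kM$ measurements, so all the couplings in Lemma 4.1 succeed except with probability $O(k^{-2})$. Fix a round, and condition on the seed, on $a^\star$, and on all earlier rounds.

For a node $u$ measured in this round, let $\mathcal U_u=\mathcal L_u$. In the first round, let $\mathcal U_j$ instead be the set of integers in $[-H',H']$ within $w+2$ of $z_j$, which contains $\mathcal L_j$. These sets are fixed by the conditioning.

Up to a constant and a rounding error, the score of $a\in\mathcal L_u$ is $\langle a,z_u\rangle+e_u(a)$. In the first round, $e_j(a)=(a-z_j)e_j$, where $e_j$ is the symmetric error in $\hat z_j$. In every round, $e_u(a)$ is symmetric and bounded by $(w+2)\sigma$ on $\mathcal U_u$, and different nodes are independent.

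Let $v$ be a node processed after this round and before the next. For $a\in\mathcal U_v:=\prod_u\mathcal U_u$, the error in $\log\mu_v(a)$ is
$$\xi_v(a)=\beta_v\sum_ue_u(a_u),$$
and the error in $\log\pi_v(a)$ is $\xi_v(a)/q_v$. Both statements hold up to constants and a further error of at most $1/8$. This allowance covers the $\eta\sigma$ terms and the finite precision introduced below.

The sum has at most $b^\Delta$ terms. By Hoeffding's lemma and the choice of $\sigma$,
$$\mathbb E\,e^{\xi_v(a)}\le2,\qquad \mathbb E\,e^{\xi_v(a)/q_v}\le2,\qquad \Pr[|\xi_v(a)|>1/8]\le2e^{-(\log k)^2/128}.$$

**The target is retained.** Assume (2), and consider three bad events at $v$:

- $a_v^\star\in\mathcal U_v$ and $|\xi_v(a_v^\star)|>1/8$;
- $\sum_{a\in\mathcal U_v}\pi_v(a)e^{\xi_v(a)/q_v}>k^4/2$;
- $\sum_{a\in\mathcal U_v\setminus\mathcal T_v}\mu_v(a)e^{\xi_v(a)}\ge\mu_v(a_v^\star)/2$.

The first two have probability $O(k^{-4})$. The third has conditional probability at most $4\mu_v(\mathcal T_v^c)/\mu_v(a_v^\star)$. By Lemma 3.2, its contribution on the event (2) is at most $4k^{-4}$ below the root and $8\rho/49$ at the root.

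Suppose that no bad event occurs and that $a_c^\star\in\mathcal L_c$ for every child $c$ of $v$. Any $a$ ranked at least as high as $a_v^\star$ in step 1 satisfies
$$\pi_v(a)e^{\xi_v(a)/q_v}\ge e^{-3/8}\pi_v(a_v^\star)\ge k^{-20}/2 .$$
There are at most $k^{24}$ such elements, so $a_v^\star$ passes step 1.

Likewise, any $a$ ranked at least as high in step 2 satisfies $\mu_v(a)e^{\xi_v(a)}\ge\mu_v(a_v^\star)/2$, and hence belongs to $\mathcal T_v$. So $a_v^\star$ passes step 2.

The leaf lists contain the coordinates of $a^\star$ by (2). By induction, the output is $a^\star$. The total failure probability is at most $11\rho/49+O(k^{-2})\le\rho/2$.

**A finite seed.** A run inspects at most $3k^{25}$ of the variables $S_{v,a}$, and it chooses each index before reading that variable. The proof of Lemma 3.1 shows that keeping $m$ terms of the series gives mean relative error at most $2/(m+1)$. Polynomially many random bits and arithmetic operations therefore give $\log S_{v,a}$ within $k^{-4}$, except with probability $k^{-30}$. The resulting error in any log-weight is at most $3k\beta k^{-4}=o(1)$.

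Finally, generate these bit strings by a $6k^{25}$-wise independent function of $(v,a)$, such as a random polynomial over a binary field. The joint law of two runs is unchanged, and the seed has polynomial length. ∎

## 5 Lower Bounds for Few Rounds

**Theorem 5.1 (Few rounds need polynomial strength).** Let $H\ge k$ and $\rho\le1/100$. Fix $R$ and let $k$ be sufficiently large. Every $R$-round $\rho$-replicable estimator on $[-H,H]^k$ satisfies $T\ge k^{4^{-R}/5}$. If $R=1$, then $T\ge\sqrt k/4$.

*Proof.* For a fixed seed, let $P(a|z)$ be the output law. Let $A(z)$ be a most likely output among those within $\ell^\infty$-distance $1$ of $z$. To make this always defined, add $\mathbb Z^k$ to the output set. For $z$ in the box, the mean of $P(A(z)|z)$ over seeds is at least $0.99$.

Let $\psi_t(z)$ be the state entering round $t$, and let $\psi_{R+1}(z)$ be the final state. Define
$$J_t(z)_{ij}=\langle\psi_t(z)|K_{t,i}K_{t,j}|\psi_t(z)\rangle .$$
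These matrices are positive semidefinite, and
$$\operatorname{Tr}J_t\le kT^2,\qquad\|\partial_u\psi_t\|\le\sum_{l<t}\sqrt{u^{\mathsf T}J_lu}.\tag{3}$$

**One round.** We may assume $T\ge1$. Averaging over the box and applying Markov's inequality gives a seed for which the sets
$$G_a=\{z\in[-H,H]^k:\|z-a\|_\infty\le1,\ P(a|z)\ge0.9\}$$
cover at least $90\%$ of the box.

The matrix $J_1$ is constant. It is at most $2T^2$ on some subspace $U$ of dimension $m=\lceil k/2\rceil$. Points in different sets $G_a$ have final states at distance at least $0.8$. By (3), the sets remain disjoint when each is enlarged by a Euclidean ball in $U$ of radius $\tau=1/(4T)$.

Each slice of $G_a$ parallel to $U$ lies in a ball of radius $\sqrt k$. By the Brunn–Minkowski inequality, its volume grows by a factor of at least $(1+\tau/\sqrt k)^m$. Consequently,
$$0.9\,(1+\tau/\sqrt k)^m\le(1+\tau/H)^k\le e^{1/4}.$$
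This gives $\tau\sqrt k\le1$, as required.

**Several rounds.** Put $n_t=k^{4^{1-t}}$ and suppose that $T^2\le n_R^{1/10}$. Let $z\sim\mathcal N(0,9I)$. This lies in the box with probability $1-o(1)$, so we can fix a seed with $\mathbb E\,P(A(z)|z)\ge0.98$. Every value of $A$ has probability at most $(2/(3\sqrt{2\pi}))^k\le e^{-k}$.

We construct increasing observations $Y_1,\dots,Y_{R+1}$ of $z$. Write $\iota_t=-\log\Pr[A=a\mid Y_t]$, evaluated at $a=A(z)$. We maintain three properties.

- (a) Given $Y_t$, the vector $z$ is Gaussian with covariance $\Sigma_t\preceq9(n_t/k)I$.
- (b) With probability $1-o(1)$, we have $\iota_t\ge c_tn_t$ for a constant $c_t>0$.
- (c) For every $l<t$, we have $\mathbb E\|\Sigma_t^{1/2}J_l(z)\Sigma_t^{1/2}\|\le n_t^{-2}$.

They hold for the empty observation $Y_1$.

First we record a consequence of (a) and (c). Measure $\psi_t(z)$, assign to each outcome a vector $V$ of norm at most $1$ in a real Hilbert space, and put $F(z)=\mathbb E[V|z]$. Each coordinate satisfies
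$$|\partial_uF_i|\le2\|\partial_u\psi_t\|\sqrt{\mathbb E[V_i^2|z]}.$$
Apply the Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\Sigma^{1/2}\nabla f\|^2$, to each coordinate and sum. With (3), this gives
$$\mathbb E\|F-\mathbb E[F|Y_t]\|^2\le4R^2n_t^{-2}.\tag{4}$$

Now let $t\le R$. The matrix $J_t$ is the mean of $yy^{\mathsf T}$, where $y$ is the measured vector of eigenvalues of the $K_{t,j}$. Also $\|yy^{\mathsf T}\|_F\le kT^2$. With $\bar J=\mathbb E[J_t|Y_t]$, inequality (4) gives
$$\mathbb E\big[\|\Sigma_t\|\,\|J_t-\bar J\|_F\big]\le18RT^2 .$$

The matrix $\Sigma_t^{1/2}\bar J\Sigma_t^{1/2}$ has trace at most $9n_tT^2$. Observe the components of $\Sigma_t^{-1/2}z$ along its top $m=\lceil n_t^{0.9}\rceil$ eigenvectors, with independent Gaussian noise of variance $1/n_t$. The new covariance $\Sigma'\preceq\Sigma_t$ satisfies
$$\mathbb E\|\Sigma'^{1/2}J_t\Sigma'^{1/2}\|\le(9n_t^{0.1}+18R)T^2=O(n_t^{0.2}).$$

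Let $\iota'$ be the new value of $\iota_t$. The mean of $\iota_t-\iota'$ is the conditional mutual information between $A$ and this observation, which is at most $\frac m2\log(1+n_t)=o(n_t)$. Also $\mathbb E\,e^{\iota'-\iota_t}\le1$, so $\mathbb E(\iota_t-\iota')_+=o(n_t)$. Hence $\iota'\ge c_tn_t/2$ with probability $1-o(1)$.

Next observe all of $z$ with Gaussian noise of covariance proportional to $\Sigma'$, chosen so that $\Sigma_{t+1}=\delta\Sigma'$ with $\delta=n_t^{-3/4}$. This defines $Y_{t+1}$. Properties (a) and (c) persist, since $O(n_t^{-0.55})\le n_{t+1}^{-2}$.

Two samples drawn independently from the new posterior have correlation $1-\delta$ relative to the preceding posterior. Gaussian small-set expansion [22] states that two such samples both lie in a set of measure $\alpha$ with probability at most $\alpha^{2/(2-\delta)}$. Given $A$ and the preceding observations, the mean of $e^{-\iota_{t+1}}$ is therefore at most $e^{-\delta\iota'/2}$. Markov's inequality gives (b) with $c_{t+1}=c_t/8$.

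Finally, apply (4) with $t=R+1$ to $F(z)=(P(a|z))_a\in\ell^2$. Its expected conditional variance is $o(1)$. The basis vector $e_{A(z)}$ has expected conditional variance $1-\mathbb E\,e^{-\iota_{R+1}}=1-o(1)$. Yet
$$\mathbb E\|F-e_A\|^2\le2\,\mathbb E[1-P(A|z)]\le0.04,$$
which contradicts the triangle inequality. Thus $T>n_R^{1/20}=k^{4^{-R}/5}$. ∎

## 6 Application to Quantum Learning Models

We first emulate weak phases with plain Pauli gates. We use the generalized quantum signal processing theorem [21], which states the following. If a complex polynomial $F$ has degree at most $m$ and $|F|\le1$ on the unit circle, then there are $V_0,\dots,V_m\in U(2)$ such that
$$\langle0|V_m\operatorname{diag}(1,\zeta)V_{m-1}\cdots\operatorname{diag}(1,\zeta)V_0|0\rangle=F(\zeta)\qquad(|\zeta|=1).$$

**Lemma 6.1 (Weak phases).** For $|\theta|\le1$ and $R\ge1$, there is a single-qubit circuit with $8R+6$ uses of $e^{-ixZ/2}$ whose $|0\rangle\to|0\rangle$ amplitude $f_\theta$ satisfies
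$$|f_\theta(x)-e^{i\theta\sin x}|\le2|\theta\sin x|^{2R+2}.$$

*Proof.* With $u=\theta\sin x$, put
$$f_\theta(x)=(1-u^{2R+2})\sum_{m=0}^{2R+1}\frac{(iu)^m}{m!}.$$
The sum differs from $e^{iu}$ by at most $u^{2R+2}$. This gives the error bound and $|f_\theta|\le1$. Now $e^{i(4R+3)x}f_\theta(x)$ is a polynomial of degree at most $8R+6$ in $e^{ix}$. Apply the cited theorem and $e^{-ixZ/2}=e^{-ix/2}\operatorname{diag}(1,e^{ix})$. ∎

The next theorem is the main result on surrogates.

**Theorem 6.1 (Surrogate lower bounds with $r$ dependence).** Fix $0<\varepsilon<1$. The following hold uniformly over $0<r\le\pi$ as $s=Nr^2\to\infty$.

**(i) Pauli layers.** For every fixed integer $R\ge3$ and all $L\ge10R^2$,
$$\mathrm{size}_\varepsilon(\mathcal P_L)=\Omega\big(\exp(s^{1-2/R})\big).$$

**(ii) Bounded total strength.** For every fixed $R\ge1$,
$$\mathrm{size}_\varepsilon(\mathcal Q_R)\ge\exp\big(s^{R/(R+1)-o(1)}\big),\qquad\mathrm{size}_\varepsilon(\mathcal Q)\ge\exp\big(s^{1-o(1)}\big).$$

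**(iii) Shots.** The same lower bounds hold for the number of measurements of $O$ used by any black-box learner that achieves error $\varepsilon$ with probability $2/3$. The learner may choose its inputs adaptively.

*Proof.* Fix $\rho\in(0,1/200]$ with $\sqrt{8\rho}\le(1-\varepsilon)/2$. In each case we will choose $k\to\infty$ with $k=o(s)$.

**Block sums.** Take $k$ disjoint blocks $I_1,\dots,I_k$ of $n=\lfloor N/k\rfloor$ features. Then $n\to\infty$ and $r^2n\ge s/(2k)$. Put
$$z_i(x)=\frac{\lambda}{r\sqrt n}\sum_{j\in I_i}\phi(x_j),$$
where $\phi(x)=\sin x$ in (i) and $\phi(x)=x$ in (ii).

In both cases, $\phi(x_j)/r$ is centered and bounded by $1$, and its variance is at least an absolute constant. By the Berry–Esseen theorem, an absolute constant $\lambda$ ensures that $z_i$ lies in any given interval of length $2$ with probability at most $1/e$.

Take the protocol of Theorem 4.1 with $H=\lambda\sqrt n$. Define $A(x)$ as in Section 5, evaluated at $z(x)$. By averaging, fix a seed for which the output equals $A(x)$ with probability at least $1-\rho$ over $x$ and the run. Since $\|A(x)-z(x)\|_\infty\le1$ and the blocks are independent,
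$$\Pr[A(x)=a]\le e^{-k}\quad\text{for every }a.\tag{5}$$

On each computational basis state, a round applies a phase $\prod_je^{i\theta_j\phi(x_j)}$ with $|\theta_j|\le\theta$, where
$$\theta^2=\frac{\lambda^2T^2}{r^2n}\le\frac{k^{1+1/R+o(1)}}{s}.\tag{6}$$

**Realization in $\mathcal Q_R$.** Each round is already a layer of the required form. The strength condition is $R\theta\le\frac12$. By (6), it holds for some $k=s^{R/(R+1)-o(1)}$. Since $\mathcal Q$ contains every $\mathcal Q_R$, the bound for $\mathcal Q$ will follow from those for fixed $R$.

**Realization in $\mathcal P_L$.** Take $k=\lfloor s^{1-2/R}\rfloor$. Since $(1-2/R)(1+1/R)<1-1/R$, inequality (6) gives $\theta^2\le s^{-1/R}$ for large $s$.

Replace each round by $N$ copies of the circuit in Lemma 6.1, running in parallel on fresh qubits. The protocol's register controls the choice of the gates $V_m$. The Pauli layers themselves are uncontrolled.

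On each basis state, the overlap with the ideal result differs from $1$ by at most
$$2\sum_j|\theta_j\sin x_j|^{2R+2}\le2s\,\theta^{2R+2}\le2s^{-1/R}.$$
After $R$ rounds, the state error is at most $2Rs^{-1/(2R)}\le\rho$ throughout the patch. We have used at most $R(8R+6)\le10R^2$ layers. Any remaining layers act on unused qubits.

**Counting.** In both cases, we now have a circuit whose output $\hat a$ equals $A(x)$ with probability at least $1-2\rho$. For a function $h$ from outputs to $\{\pm1\}$, measure the observable $h(\hat a)$. The resulting model $g_h$ satisfies $\|g_h-h\circ A\|_2^2\le8\rho$.

Fix a candidate surrogate $f$ and put $\varepsilon'=(1+\varepsilon)/2<1$. If $\|g_h-f\|_2\le\varepsilon$, then $\|h\circ A-f\|_2\le\varepsilon'$. In that case $f\ne0$ and
$$\langle h\circ A,f\rangle\ge\tfrac12\big(1-\varepsilon'^2+\|f\|_2^2\big)\ge\sqrt{1-\varepsilon'^2}\,\|f\|_2 .$$

The left side equals $\sum_ah(a)c_a$, where $c_a=\mathbb E[f\,1_{A=a}]$. By (5) and the Cauchy–Schwarz inequality, $\sum_ac_a^2\le e^{-k}\|f\|_2^2$. For uniformly random $h$, Hoeffding's inequality gives
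$$\Pr_h\big[\|g_h-f\|_2\le\varepsilon\big]\le\exp\big(-\tfrac12(1-\varepsilon'^2)e^k\big).\tag{7}$$
Approximating every $g_h$ therefore requires $\Omega(e^k)$ bits. This proves (i) and (ii).

Each shot of $g_h$ returns one bit. Once its internal randomness is fixed, a learner using $m$ shots has at most $2^m$ possible outputs. A union bound in (7) gives $m=\Omega(e^k)$, which proves (iii). ∎

**Corollary 6.1 (Optimal exponent).** Let $r=N^{-\gamma}$ with $0\le\gamma<\frac12$, and fix $0<\varepsilon<1$. Then
$$\mathrm{size}_\varepsilon(\mathcal Q)=\exp\big(N^{1-2\gamma+o(1)}\big).$$
The same holds for $\mathcal P_L$ whenever $L\to\infty$ and $L=N^{o(1)}$.

*Proof.* Combine Lemma 2.1 with Theorem 6.1. For $\mathcal P_L$, part (i) eventually applies with every fixed $R$. ∎

**Remark 6.1 (Tensor trains).** Real-valued cores do not avoid these bounds. A TT predictor of degree $p$ and bond dimension $\chi$ has at most $d_{\rm eff}=N(p+1)\chi^2$ parameters, and a successful one has norm at most $2$. Express it with orthonormal univariate polynomials and left-orthonormal cores. Rounding the entries then describes it, together with its feature ordering, in $O(d_{\rm eff}\log d_{\rm eff})$ bits at an arbitrarily small constant extra error. Theorem 6.1 therefore bounds $d_{\rm eff}\log d_{\rm eff}$ from below.

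A typical readout $h$ needs a very large circuit. This is unavoidable in a bound on description length, since a small circuit is itself a short description. The rest of the construction is efficient, which gives a computational version.

**Corollary 6.2 (Polynomial-size models).** Assume that, for some $c>0$, there are pseudorandom functions $\{0,1\}^m\to\{\pm1\}$ with polynomial-size circuits and the following security. No quantum circuit of size $2^{cm}$ making classical queries distinguishes them from random functions with advantage $1/10$.

Fix $0\le\gamma<\frac12$, $R\ge3$ and $L\ge10R^2$, and let $r=N^{-\gamma}$. Then some family of polynomial-size models in $\mathcal P_L$ requires time $\exp(\Omega(s^{1-2/R}))$ from any black-box learner that outputs, with probability $0.9$, a surrogate circuit of error at most $1/4$.

*Proof.* In the construction for (i), round each $\theta_j$ toward zero to a multiple of $N^{-2}$ and read the gates $V_m$ from a table. This adds $o(1)$ to the state error and gives a polynomial-size circuit for $\hat a$. Write its output with $m\ge k$ bits, where $m$ is polynomial in $N$, and take $h$ pseudorandom.

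A distinguisher can simulate each shot by producing $\hat a$ and querying $h(\hat a)$. It runs the learner to obtain $f$, draws a fresh $x$, and tests whether $\operatorname{sign}f(x)=h(\hat a)$.

For pseudorandom $h$, the test passes with probability at least $0.9(1-\frac1{16}-8\rho)>0.8$. For random $h$ and $t$ earlier shots, (5) bounds this probability by $\frac12+2\rho+te^{-k}$. A learner running in time $e^{c'k}$, for a sufficiently small constant $c'>0$, would contradict the assumption. ∎

## 7 Discussion

For uniform inputs and mean-square error, the worst-case benefit of a small patch is governed by $Nr^2$. In the setting of Corollary 6.1, Taylor truncation already attains the optimal exponent, and no TT compression or other encoding improves it. At $r=\pi$, Theorem 6.1 shows that the exponential size of the Fourier surrogates in [2] is nearly necessary once there are enough layers, even when a large average error is allowed. The compressibility needed in [1] must therefore come from the particular trained model.

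Two quantitative gaps remain. For $R\ge2$ rounds, the optimal exponent of replicable estimation lies between $4^{-R}/5$ and $1/(2R)$. For a fixed number $L$ of Pauli layers, we prove a surrogate exponent of at least $1-O(L^{-1/2})$, but we do not determine its exact value.

## References

1. S. R. Nair and C. Ferrie. Local tensor-train surrogates for quantum learning models. arXiv:2604.25631.
2. F. J. Schreiber, J. Eisert and J. J. Meyer. Classical surrogates for quantum learning models. *Phys. Rev. Lett.* 131, 100803 (2023).
3. A. Pérez-Salinas et al. Data re-uploading for a universal quantum classifier. *Quantum* 4, 226 (2020).
4. S. Lerch et al. Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896.
5. S. Meyer, F. Scala, F. Tacchino and A. Lucchi. Gradient scalability and Taylor surrogation of quantum cost landscapes. arXiv:2507.06344.
6. S. Shin, Y. S. Teo and H. Jeong. Dequantizing quantum machine learning models using tensor networks. arXiv:2307.06937.
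7. S. Shin, R. Sweke and J. Eisert. Learning quantum functions using tensor cross interpolation. arXiv:2611.35116.
8. H.-Y. Huang, S. Chen and J. Preskill. Learning to predict arbitrary quantum processes. *PRX Quantum* 4, 040337 (2023).
9. S. Chen et al. Predicting quantum channels over general product distributions. arXiv:2409.03684.
10. S. Jerbi et al. Shadows of quantum machine learning. *Nat. Commun.* 15 (2024).
11. E. Novak and H. Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity* 25 (2009).
12. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC 2022.
13. A. Ta-Shma. Inverting well conditioned matrices in quantum logspace. STOC 2013.
14. G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
15. M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
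16. M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. FOCS 2024.
17. D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Commun. Math. Phys.* 108 (1987).
18. J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25 (1997).
19. Z. Eldredge et al. Optimal and secure measurement protocols for quantum sensor networks. *Phys. Rev. A* 97, 042337 (2018).
20. N. Linden and R. de Wolf. Average-case verification of the quantum Fourier transform enables worst-case phase estimation. *Quantum* 6, 872 (2022).
21. D. Motlagh and N. Wiebe. Generalized quantum signal processing. *PRX Quantum* 5, 020368 (2024).
22. R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–11. Cambridge University Press, 2014.

## A Appendix: Symmetric Phase Estimation

*Proof of Lemma 4.1.* We use standard phase estimation with a random offset, as in [20]. Put $\nu=\eta^2/(Y+\sigma)$, and let $n$ be a power of two with $13\le n\nu\sigma<26$. Draw $\varphi$ uniformly from $[0,2\pi)$, prepare
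$$n^{-1/2}\sum_{m=0}^{n-1}e^{im(\nu y+\varphi)}|m\rangle,$$
and measure in the Fourier basis. The generator $\nu\operatorname{diag}(0,\dots,n-1)$ has norm at most $26/\sigma$.

After subtracting $\varphi$, the measured angle is $\nu y+u$ modulo $2\pi$. The error $u\in[-\pi,\pi]$ has the symmetric density
$$\frac1{2\pi n}\,\frac{\sin^2(nu/2)}{\sin^2(u/2)}\le\frac{\pi}{2nu^2}.$$
Hence $\Pr[|u|>\nu\sigma]\le\pi/13<1/4$ and $\Pr[|u|>2]\le\eta^2$. When $|u|\le2$, reducing the angle to $(-\pi,\pi]$ and dividing by $\nu$ gives exactly $y+u/\nu$.

Run an odd number $O(\log(1/\eta))$ of independent copies in parallel and take the median. The operator $P$ is the sum of their generators. The median of the variables $u/\nu$ is symmetric, and its modulus exceeds $\sigma$ with probability at most $\eta/3$. Let $e$ be this median, replaced by zero on that event. The probability that some copy has $|u|>2$ is at most $\eta/3$.

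Finally, round each offset to precision $\eta^2/n$. This changes each state by at most $\eta^2$, so the Fourier outcomes can be coupled to agree except with total probability $\eta/3$. Each estimate, and therefore the median, then moves by at most $\eta^2/(n\nu)\le\eta\sigma$. ∎
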